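# DYNAMIC PROGRAMMING ACROSS AN INFIMUM GAP FOR GENERIC SMOOTH SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an endpoint constrained optimal control problem has a larger infimum than its relaxation, the Hamilton–Jacobi equation returns the relaxed value, and its subsolutions cannot confirm the optimality of a minimizer. We show how to recover the unrelaxed value when the velocity set consists of finitely many smooth vector fields and there are no pathwise state constraints. The Hamilton–Jacobi equation is replaced by the optimal switching system with switching cost $\epsilon$, and the endpoint constraint by a distance penalty of weight $K$. The outcome as $\epsilon\to0$ and $K\to\infty$ is governed by $K\epsilon^2$. If this product tends to zero, the solutions converge to the relaxed value. If it is held at a level $\kappa$, their limit values never exceed the unrelaxed value. They converge to it as $\kappa\to\infty$, unless some strictly relaxed feasible trajectory has an abnormal multiplier with a further degeneracy. For an open dense set of smooth time-dependent vector fields there is no such multiplier, whatever the closed target. For these systems, among which gaps do occur, we obtain the unrelaxed value function at every point, a necessary and sufficient verification theorem, and a necessary and sufficient test for a gap.

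**Key words.** optimal control, differential inclusions, relaxation, infimum gap, Hamilton–Jacobi systems, verification functions

**AMS subject classifications.** 49L20, 49J45, 49K15

## 1. Introduction

We study the following optimal control problems, indexed by the initial data $(t_0,x_0)\in[0,1]\times\mathbb R^n$:

$$
(P)\quad\begin{cases}\text{minimize } g(x(1))\text{ over absolutely continuous arcs } x(\cdot)\text{ with}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e. on }[t_0,1],\\ x(t_0)=x_0,\quad x(1)\in C.\end{cases}
$$

The target $C$ is an arbitrary nonempty closed set, and the velocity set is that of a switched system with $m\ge2$ smooth modes:

$$F(t,x)=\{f_1(t,x),\dots,f_m(t,x)\}.$$

Solutions of the differential inclusion are called *state trajectories*, and are *feasible* if they meet the endpoint conditions. Replacing $F$ by its convex hull gives the *relaxed* trajectories and the relaxed problem $(R)$. We write $V(t_0,x_0)$ and $V_R(t_0,x_0)$ for the infima of $(P)$ and $(R)$, with $\inf\emptyset=+\infty$. There is an *infimum gap* when $V>V_R$.

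Palladino and Vinter [16] point out that a gap defeats dynamic programming. The Hamiltonian does not distinguish $F$ from its convex hull, and the generalized solution of the Hamilton–Jacobi equation is $V_R$; see [11] and [19, Chap. 12]. The upper envelope of the smooth subsolutions also gives the relaxed value [18]. So a minimizer which is not a relaxed minimizer cannot be confirmed by verification functions.

The usual response has been to seek conditions that exclude a gap. Warga [20] showed that a gap forces the existence of an abnormal multiplier. Palladino and Vinter [16] established relations of this kind for differential inclusions, both at relaxed trajectories and at minimizers. Later work treats general extension schemes [15], nondegenerate multipliers for state constraints [12], and higher order abnormality in impulsive control [14]. These are necessary conditions for a gap, and they do not determine $V$ when a gap is present. The general problem of characterizing gaps is recorded as open in [4].

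Here we allow the gap and repair the method. In place of one verification function we use $m$ of them, one for each mode, subject to

$$
\partial_t\phi_i+\nabla_x\phi_i\cdot f_i\ge0,\qquad |\phi_i-\phi_j|\le\epsilon,\qquad \phi_i(1,\cdot)\le g+Kd_C\qquad\text{for all }i,j. \tag{1.1}
$$

The $\phi_i$ are uniformly close, but their gradients need not be. We prove two assertions about the scaling $K=\kappa\epsilon^{-2}$.

*Soundness.* For every fixed $\kappa$, the limits of such functions as $\epsilon\to0$ are lower bounds for $V$. They need not be lower bounds for $V_R$.

*Completeness.* The best of these bounds tends to $V$ as $\kappa\to\infty$, provided no strictly relaxed feasible trajectory has what we call a flat multiplier. This proviso permits abnormality and permits gaps. It holds in the example of [16]. For generic smooth time-dependent dynamics it holds for all targets and all initial data.

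Both assertions come from an approximation theorem. The endpoint of a relaxed trajectory can be approached to within $O(N^{-2})$ by controls with $N$ switchings. For a state trajectory, however irregular its control, the error is $o(N^{-2})$. Our main technical result is a converse: in the absence of flat multipliers, a target which can be approached at the rate $o(N^{-2})$ can be reached exactly.

The system behind (1.1) is that of Capuzzo Dolcetta and Evans [8]. They showed, for unconstrained problems, that it reduces to the Hamilton–Jacobi equation as the switching cost vanishes. Vanishing total variation penalties with an exact endpoint constraint are studied in [7] under controllability hypotheses. Second order approximation of control systems is studied in [17], and the order two barrier for splitting methods is traced in [5] to the same Lie bracket that appears below. To our knowledge, neither the converse approximation theorem nor the recovery of $V$ across a gap has been obtained before. The sources of the techniques used in the proofs are indicated in section 5.

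We use the following notation. The distance function of $C$ is $d_C$ and its limiting normal cone is $N_C$ (see [19]). A *control* is a measurable function $u$ with values in $\{1,\dots,m\}$. If it is piecewise constant, $N(u)$ is its number of switchings. A *relaxed control* is a measurable function $\nu$ with values in the unit simplex of $\mathbb R^m$, and $u$ is identified with $\nu_i=1_{\{u=i\}}$. A *process* is a pair $(x,\nu)$ with $\dot x=\sum_i\nu_if_i(t,x)$. It is *strictly relaxed* if $x$ is not a state trajectory. Relaxed controls form a weak* compact set, and their weak* convergence implies uniform convergence of trajectories.

We put $z=(t,x)$, $X_i(z)=(1,f_i(z))$, and $[X,Y]=DY\,X-DX\,Y$. Brackets of the $X_i$ have zero time component, and we also regard them as $\mathbb R^n$-valued.

## 2. Recovery of the unrelaxed infimum

We impose the following hypotheses.

**(H1)** The $f_i$ are of class $C^3$ on $\mathbb R\times\mathbb R^n$ and are bounded, together with their derivatives up to order three.

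**(H2)** $g$ is Lipschitz continuous, and $C$ is nonempty and closed.

For $\epsilon,K>0$, an *$(\epsilon,K)$-subsolution* is an $m$-tuple of $C^1$ functions on $[0,1]\times\mathbb R^n$ satisfying (1.1). Let $W_i^{\epsilon,K}$ be the pointwise supremum of $\phi_i$ over all $(\epsilon,K)$-subsolutions. These functions form the Perron solution of the Hamilton–Jacobi system

$$
\begin{cases}\min\big\{\partial_tW_i+\nabla_xW_i\cdot f_i,\ \ \min_{j\ne i}W_j+\epsilon-W_i\big\}=0,\\ W_i(1,\cdot)=g+Kd_C,\qquad i=1,\dots,m.\end{cases} \tag{2.1}
$$

Put $W^{\epsilon,K}=\min_iW^{\epsilon,K}_i$. Lemma 5.1 shows that this function is Lipschitz continuous and that

$$
W^{\epsilon,K}(t_0,x_0)=\inf_u\big\{g(x(1))+Kd_C(x(1))+\epsilon N(u)\big\}, \tag{2.2}
$$

where $u$ ranges over piecewise constant controls and $x$ is the trajectory from $(t_0,x_0)$. In the rest of this section all functions are evaluated at an arbitrary fixed $(t_0,x_0)$, and limits may be infinite.

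The first theorem needs no nondegeneracy hypothesis.

**THEOREM 2.1.** *Assume (H1) and (H2). Let $K=K(\epsilon)\to\infty$ as $\epsilon\downarrow0$.*

(a) *We have $\liminf_{\epsilon\downarrow0}W^{\epsilon,K}\ge V_R$. If $K\epsilon^2\to0$, then $W^{\epsilon,K}\to V_R$.*

(b) *If $K\epsilon^2$ remains bounded, then $\limsup_{\epsilon\downarrow0}W^{\epsilon,K}\le V$.*

We next describe what can prevent the bound in (b) from being sharp. Given a feasible process $(x,\nu)$ and an arc $p(\cdot)$, define the sets of used modes and of maximizing modes:

$$S(t)=\{i\mid\nu_i(t)>0\},\qquad A(t)=\operatorname*{arg\,max}_i\ p(t)\cdot f_i(t,x(t)).$$

A nonzero absolutely continuous arc $p:[t_0,1]\to\mathbb R^n$ is a *flat multiplier* if the following hold for almost every $t$, with all vector fields evaluated at $(t,x(t))$:

(i) $-\dot p=\sum_i\nu_i(D_xf_i)^Tp$, and $-p(1)\in N_C(x(1))$;

(ii) $S(t)\subset A(t)$;

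(iii) $p\cdot[X_i,X_j]=0$ for all $i,j\in S(t)$;

(iv) if $S(t)=A(t)=\{i,j\}$, then $p\cdot[X_i,[X_i,X_j]]=p\cdot[X_j,[X_i,X_j]]=0$.

Conditions (i) and (ii) are the maximum principle in abnormal form, and (iii) is the Goh condition. Condition (iv) says that the generalized Legendre–Clebsch inequality holds with equality wherever the process slides between two modes and no third mode is maximizing. Our nondegeneracy hypothesis is the following.

**(N)** No strictly relaxed feasible process from $(t_0,x_0)$ has a flat multiplier.

**THEOREM 2.2.** *Assume (H1), (H2), and (N).*

(a) *The unrelaxed value is given by*

$$V=\lim_{\kappa\to\infty}\liminf_{\epsilon\downarrow0}W^{\epsilon,\kappa/\epsilon^2}=\lim_{\kappa\to\infty}\limsup_{\epsilon\downarrow0}W^{\epsilon,\kappa/\epsilon^2}.$$

(b) *There is an infimum gap if and only if $\ \liminf_{\epsilon\downarrow0}W^{\epsilon,1/\epsilon^2}>V_R$.*

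Since $|W^{\epsilon,K}_1-W^{\epsilon,K}|\le\epsilon$, Theorems 2.1(b) and 2.2(a) immediately give a verification theorem.

**COROLLARY 2.3.** *Assume (H1) and (H2), and let $\bar x$ be a feasible state trajectory. The following condition is sufficient for $\bar x$ to be a minimizer for $(P)$: for each $\delta>0$ there is a $\kappa>0$ such that, for arbitrarily small $\epsilon$, some $(\epsilon,\kappa/\epsilon^2)$-subsolution satisfies*

$$\phi_1(t_0,x_0)\ge g(\bar x(1))-\delta .$$

*Under (N) the condition is also necessary.*

*Comments.*

(1) The corollary applies whether or not $\bar x$ is a relaxed minimizer. It gives optimality among all measurable controls, although (2.2) involves only piecewise constant ones.

(2) The exponent $2$ cannot be lowered. By Theorem 2.1(a), the choice $K=\kappa\epsilon^{-q}$ with $0<q<2$ always yields $V_R$.

(3) The limits must be taken pointwise. If the initial state may vary with $\epsilon$, as in the half-relaxed limits of viscosity theory, the lower limit is $V_R$ for every choice of $K\to\infty$. To see this, follow piecewise constant approximations of a relaxed control backward from its endpoint.

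(4) Problems with joint endpoint data $g(x(0),x(1))$ and $(x(0),x(1))\in C$, as in [16], reduce to $(P)$ by fixing $x(0)$ and minimizing over it afterward. We do not treat infinite velocity sets or pathwise state constraints.

## 3. Examples

Only the values of the $f_i$ near the relaxed trajectories from $(t_0,x_0)$ affect $V$, $V_R$, (2.2), and (N). The polynomial systems below therefore satisfy (H1) after a cut-off.

*The example of Palladino and Vinter.* Following [16, sect. 3], take

$$f_1=(0,x_1,x_2^2),\qquad f_2=(0,-x_1,x_2^2),\qquad g=-x_1,\qquad C=\{x_3=0\},$$

with $t_0=0$ and $x_0=(a,0,0)$. Feasibility forces $x_2\equiv0$. Hence $V_R=-a$, whereas $V=0$ for $a=0$ and $V=+\infty$ otherwise. When $a$ is free, the zero arc is a minimizer but not a relaxed local minimizer.

Hypothesis (N) holds. Indeed, (i) makes $p_3$ a nonzero constant, and $[X_1,[X_1,X_2]]=(0,0,4x_1^2)$. If both modes are used on a set of positive measure, (iv) gives $x_1\equiv0$. The two velocities then coincide, so the process is not strictly relaxed.

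The subsolutions can be written down. Fix $x_1=a>0$, put $K=\kappa/\epsilon^2$, and define

$$\lambda=\Big(\frac{9\kappa a^2}{16}\Big)^{1/3},\qquad \psi(y)=\frac1a\int_0^y(\lambda-K\sigma^2)^+\,d\sigma .$$

Then $|\psi|\le\epsilon/2$. The functions of $(t,x_2,x_3)$

$$\phi_{1,2}=-a+Kx_3+\lambda(1-t)\pm\psi(x_2)-\epsilon/2$$

satisfy (1.1), since their derivatives along the respective modes equal $Kx_2^2-\lambda+(\lambda-Kx_2^2)^+\ge0$. So $W^{\epsilon,K}\ge-a+\lambda-\epsilon/2$.

In the other direction, switching at the times $(j-\frac12)/N$, $j=1,\dots,N$, gives $x_3(1)=a^2/(12N^2)$. Optimizing over $N$ in (2.2), we find

$$\lim_{\epsilon\downarrow0}W^{\epsilon,\kappa/\epsilon^2}=-a+\Big(\frac{9\kappa a^2}{16}\Big)^{1/3}.$$

This passes from $V_R$ to $V$ as $\kappa$ runs from $0$ to $\infty$.

*Hypothesis (N) cannot be omitted.* Replace $x_2^2$ by $x_2^4$. The values $V$ and $V_R$ at $(a,0,0)$ are unchanged, but the same controls now give $x_3(1)=O(N^{-4})$. Thus $W^{\epsilon,\kappa/\epsilon^2}\to V_R$ for every $\kappa$. Here $p\equiv(0,0,-1)$ is a flat multiplier.

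*The constraint cannot be imposed exactly.* Take $\dot x_1=x_2$, $\dot x_2=\pm1$, $\dot x_3=x_1^2$, and $g=0$. Choose an initial state from which the optimal trajectory of Fuller's problem reaches $x_1=x_2=0$ precisely at time $1$, and let $C$ consist of its endpoint. The only feasible control has infinitely many switchings [21]. So $V=0$, while by compactness $W^{\epsilon,K}\to\infty$ as $K\to\infty$ for each fixed $\epsilon$.

## 4. Generic systems

Give the space of $m$-tuples $f=(f_1,\dots,f_m)$ of $C^\infty$ maps $\mathbb R\times\mathbb R^n\to\mathbb R^n$ the Whitney topology. Those satisfying (H1) form an open subset.

**THEOREM 4.1.** *For every $n$ and $m$ there is an open dense set $\mathcal G$ of such $m$-tuples for which (N) holds for every closed $C$ and every $(t_0,x_0)$. In particular, if $f\in\mathcal G$ satisfies (H1), the conclusions of Theorem 2.2 and both implications of Corollary 2.3 hold at every initial point, for all $g$ and $C$ satisfying (H2).*

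For these systems the gap has a purely metric description. Fix the initial data. Let $\mathcal R$ be the set of endpoints of state trajectories, and $\mathcal R_N$ the set of those obtained with at most $N$ switchings.

**COROLLARY 4.2.** *Let $f\in\mathcal G$ satisfy (H1). If $b\in\mathcal R$, then $d_{\mathcal R_N}(b)=o(N^{-2})$. If $b\in\overline{\mathcal R}\setminus\mathcal R$, there is a $c>0$ such that*

$$c^{-1}N^{-2}\le d_{\mathcal R_N}(b)\le cN^{-2}\qquad\text{for all }N\ge1 .$$

*Comment.* Passing to $\mathcal G$ does not remove gaps. Take $n=m=2$, and let $f_1,f_2$ be $C^4$-close to $(\pm1,x_1^2)$ on a large bounded set. In time-dependent coordinates which straighten $f_1-f_2$, the system reads

$$\dot y_1=a(t,y)\pm1,\qquad \dot y_2=b(t,y),$$

with $a$ small and $b$ close to $y_1^2$ in $C^2$. Let $y_1^*(t,y_2)$ be the unique minimizer of $b(t,\cdot,y_2)$. An arc starting near the origin with $y_1=y_1^*(t,y_2)$ and $\dot y_2=b(t,y)$ is a strictly relaxed trajectory. By comparison in the equation for $y_2$, no other relaxed trajectory joins its endpoints. So every system in this open set has a gap for a suitable initial state and point target.

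## 5. Proof of the theorems

We first identify the Perron solution. We then prove the approximation theorem and its converse, and deduce the theorems of section 2. The genericity argument comes last. The case $t_0=1$ is trivial, so we take $t_0<1$.

**LEMMA 5.1.** *Under (H1) and (H2), the $W_i^{\epsilon,K}$ are Lipschitz continuous and (2.2) holds.*

*Proof.* For $t\in[-1,1]$, let $w_i(t,x)$ be the infimum in (2.2) with initial data $(t,x)$, where one extra switching is counted if the first mode is not $i$. Put $w_i(1,\cdot)=g+Kd_C$.

If $\phi$ is a subsolution, $\phi_{u(t)}(t,x(t))$ is nondecreasing between switchings and falls by at most $\epsilon$ at each of them. Hence $\phi_i\le w_i$.

The $w_i$ are Lipschitz in $x$ by Gronwall's inequality. They are Lipschitz in $t$ because the count of switchings does not increase when a control is restricted to a later interval, or is preceded by an arc of mode $i$. Moreover $|w_i-w_j|\le\epsilon$, and $w_i$ is nondecreasing along mode $i$. So the $w_i$ satisfy (1.1), the first inequality holding almost everywhere.

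Mollify them with a common kernel of radius $\delta$ which samples only earlier times. The second inequality of (1.1) is preserved, and the other two hold with error at most $L\delta$, where $L$ is independent of $\delta$. Subtracting $L\delta(2-t)$ gives a subsolution. Letting $\delta\to0$ shows that $W^{\epsilon,K}_i=w_i$. $\square$

**PROPOSITION 5.2.** *Assume (H1), and let $(x,\nu)$ be a process on $[t_0,1]$. For each integer $M\ge1$ there is a piecewise constant control with fewer than $m^2M$ switchings whose trajectory $x_M$ from $x(t_0)$ satisfies*

$$|x_M(1)-x(1)|=O(M^{-2}).$$

*If $x$ is a state trajectory, the error can be made $o(M^{-2})$.*

*Proof.* Divide $[t_0,1]$ into $M$ intervals of length $h$. On one such interval $I$ define

$$a_i=\int_I\nu_i\,ds,\qquad a_{ij}=\iint_{s<s'}\nu_i(s)\nu_j(s')\,ds\,ds',\qquad \mu_I=h-\max_ia_i .$$

We construct a control on $I$ with at most $m^2$ arcs and the same $a_i$ and $a_{ij}$. As in [1], regard $a_{ij}$ as the mass of $\{s<s'\}$ under $\pi_i\otimes\pi_j$, where $\pi_i=\nu_i\,ds$.

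The mean of a bounded $\mathbb R^{m-1}$-valued function under a probability measure lies in the convex hull of its values on any set of full measure. By Carathéodory's theorem we can therefore replace $\pi_1,\dots,\pi_m$, one at a time, by measures with at most $m$ atoms each. When replacing $\pi_i$ we avoid all atoms already placed. We preserve its mass and its integrals of the $m-1$ functions $s\mapsto\pi_j(\{s'>s\})$, $j\ne i$, formed with the current $\pi_j$. This preserves $a_{ij}$. It also preserves $a_{ji}=a_ia_j-a_{ij}$, since no two of the measures share an atom.

Now list all the atoms in increasing order, and turn each atom of $\pi_i$ into an arc of mode $i$ whose duration is the mass of that atom. The resulting control has the required $a_i$ and $a_{ij}$ for $i\neq j$. The identity $a_{ii}=a_i^2/2$ holds for every control.

For either control, the state at the end of $I$, starting from a point $\zeta$, is

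$$\zeta+\sum_ia_iX_i(\zeta)+\sum_{i,j}a_{ij}(DX_j\,X_i)(\zeta)+\sum_{i,j,k}\iiint_{s_1<s_2<s_3}\nu_i(s_1)\nu_j(s_2)\nu_k(s_3)\,T_{ijk}(z(s_1)),$$

where $T_{ijk}=D(DX_k\,X_j)X_i$ is bounded and Lipschitz. Choose $l$ with $a_l=h-\mu_I$. The triples other than $(l,l,l)$ have total weight $(h^3-a_l^3)/6\le h^2\mu_I/2$. So the last sum equals

$$\tfrac16h^3T_{lll}(\zeta)+O(h^2\mu_I+h^4)$$

for both controls, uniformly in $\zeta$. Adding up the local errors with Gronwall's inequality gives

$$|x_M(1)-x(1)|\le ch^2\Big(h+\sum_I\mu_I\Big).$$

This is $O(M^{-2})$.

If $x$ is a state trajectory, take for $\nu$ an ordinary control $u$ which generates it. Let $\nu^M$ be obtained by averaging $\nu$ over each $I$. Then $\nu^M\to\nu$ in $L^1$, and

$$\sum_I\mu_I\le\int_{t_0}^1\big(1-\nu^M_{u(s)}(s)\big)\,ds\to0.\qquad\square$$

The next proposition is the converse. Its proof combines Ekeland's principle [10] with changes of time in the manner of Dubovitskii and Milyutin. Steps 2 and 3 adapt the classical derivation of the Goh and Legendre–Clebsch conditions from a bound on the index of the second variation; see [2, Chap. 20] and [3]. The point of the construction is that one sequence of multipliers satisfies both the index bound and a maximum condition with error $o(N^{-2})$.

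**PROPOSITION 5.3.** *Assume (H1) and (H2). Let $u_k$ be piecewise constant controls with at most $N_k\ge1$ switchings, whose trajectories $x_k$ from $(t_0,x_0)$ satisfy*

$$N_k^2\,d_C(x_k(1))\to0 .$$

*Suppose that $u_k\to\bar\nu$ in the weak\* topology, and that the trajectory $\bar x$ of $\bar\nu$ is not a uniform limit of feasible state trajectories. Then $(\bar x,\bar\nu)$ is feasible and strictly relaxed, and has a flat multiplier.*

*Proof.* Clearly $\bar x(1)\in C$, so $\bar x$ is not itself a state trajectory. It remains to construct the multiplier. Write $\bar z(s)=(s,\bar x(s))$ and $\hat C=\{1\}\times C$. Choose positive $\delta_k\to0$ with $d_C(x_k(1))\le\delta_k^2N_k^{-2}$, and put

$$\tau_k=\delta_kN_k^{-2}.$$

*Step 1: a perturbed problem.* The Hilbert space $\mathcal H=W^{3,2}([t_0,1];\mathbb R^m)$ embeds compactly in $C^2$. Let $\mathcal A$ be a closed ball about its origin on which $|\alpha_i(s)|\le\frac12$ for all $i$ and $s$. For a control $u$ and $\alpha\in\mathcal A$, let $E(u,\alpha)=z(1)$, where

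$$\dot z(s)=\big(1+\alpha_{u(s)}(s)\big)X_{u(s)}(z(s)),\qquad z(t_0)=(t_0,x_0). \tag{5.1}$$

Controls form a complete metric space under $\rho(u,v)=\operatorname{meas}\{u\ne v\}$. Define

$$J_k(u)=\min_{\alpha\in\mathcal A}\big\{d_{\hat C}(E(u,\alpha))+\delta_k\|\alpha\|_{\mathcal H}^2\big\}.$$

The minimum is attained by weak compactness. The function $J_k$ is nonnegative and Lipschitz with respect to $\rho$, and $J_k(u_k)\le\delta_k\tau_k$. Ekeland's principle gives a control $v_k$ which minimizes $J_k+\tau_k\rho(\cdot,v_k)$ and satisfies

$$\rho(v_k,u_k)\le\delta_k,\qquad J_k(v_k)\le\delta_k\tau_k. \tag{5.2}$$

Let $\alpha^k$ attain $J_k(v_k)$, and let $z_k$ be the corresponding solution of (5.1). Then $\alpha^k\to0$ in $\mathcal H$, $v_k\to\bar\nu$ weak\*, and $z_k\to\bar z$ uniformly.

Suppose $z_k(1)\in\hat C$. Then the time component of $z_k$ is a bi-Lipschitz map of $[t_0,1]$ onto itself, and using it as the independent variable produces a feasible state trajectory. If this happened for infinitely many $k$, these trajectories would converge uniformly to $\bar x$. So $z_k(1)\notin\hat C$ for large $k$.

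Let $y_k$ be a nearest point of $\hat C$ to $z_k(1)$, and let $\xi_k$ be the unit vector in the direction of $z_k(1)-y_k$. Along a subsequence,

$$\xi_k\to\xi\in\mathbb R\times N_C(\bar x(1)),\qquad|\xi|=1 .$$

The pair $(v_k,\alpha^k)$ minimizes

$$|E(u,\alpha)-y_k|+\delta_k\|\alpha\|_{\mathcal H}^2+\tau_k\rho(u,v_k) \tag{5.3}$$

over all controls $u$ and all $\alpha\in\mathcal A$.

Let $P_k$ solve the adjoint equation of (5.1) along $z_k$, with $P_k(1)=-\xi_k$. Then $P_k$ converges uniformly to the solution $P=(p_0,p)$ of

$$-\dot P=\sum_i\bar\nu_iDX_i(\bar z)^TP,\qquad P(1)=-\xi .$$

Thus $p$ satisfies (i). Put $H_i^k=(1+\alpha_i^k)\,P_k\cdot X_i(z_k)$. Needle variations of $v_k$ in (5.3) give

$$H^k_{v_k(s)}(s)\ge\max_jH^k_j(s)-\tau_k\quad\text{a.e.} \tag{5.4}$$

Passing to the weak\* limit yields (ii).

For large $k$, $\alpha^k$ is interior to $\mathcal A$. Differentiating (5.3) with respect to $\alpha$ in the direction $(1,\dots,1)$ and passing to the limit gives

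$$\int_{t_0}^1\sum_i\bar\nu_i\,P\cdot X_i(\bar z)\,ds=0 .$$

If $p$ were zero, $p_0$ would be constant, and this identity would give $P=0$. Hence $p\ne0$.

*Step 2: the index bound.* Let $\Phi^k_s$ be the flow from time $s$ to time $1$ of (5.1) with $(u,\alpha)=(v_k,\alpha^k)$. For $\beta\in\mathcal H$ define the vector fields

$$Z^k_\beta(s)=\beta_{v_k(s)}(s)\,(\Phi_s^k)_*X_{v_k(s)} .$$

If $z$ solves (5.1) for $(v_k,\alpha^k+\theta\beta)$, then $y(s)=\Phi^k_s(z(s))$ solves $\dot y=\theta Z^k_\beta(s)(y)$ with $y(t_0)=z_k(1)$. Evaluating vector fields at $z_k(1)$, we obtain

$$E(v_k,\alpha^k+\theta\beta)=z_k(1)+\theta\int Z^k_\beta(s)\,ds+\theta^2\iint_{s<s'}DZ^k_\beta(s')\,Z^k_\beta(s)+o(\theta^2).$$

The first order term vanishes for $\beta$ in a subspace of codimension at most $n+1$. For such $\beta$ the double integral over the whole square is zero, so the coefficient of $\theta^2$ equals $\frac12\iint_{s<s'}[Z^k_\beta(s),Z^k_\beta(s')]$. Minimality in (5.3) now gives, on this subspace,

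$$Q_k(\beta):=P_k(1)\cdot\iint_{s<s'}[Z^k_\beta(s),Z^k_\beta(s')]\le2\delta_k\|\beta\|_{\mathcal H}^2. \tag{5.5}$$

Let $\Phi_s$ be the flow of $\sum_i\bar\nu_iX_i$ from $s$ to $1$, and put $Y_i(s)=(\Phi_s)_*X_i$. The state equation and its first two variational equations form a control-affine system with $C^1$ data. Hence $\Phi^k_s\to\Phi_s$ in $C^2_{\rm loc}$, uniformly in $s$. Also $1_{\{v_k(s)=i\}}1_{\{v_k(s')=j\}}\to\bar\nu_i(s)\bar\nu_j(s')$ weak\* on the square. It follows that $Q_k(\beta)\to Q(\beta)$, where

$$Q(\beta)=\sum_{i,j}\iint_{s<s'}b_i(s)\,b_j(s')\;P(1)\cdot[Y_i(s),Y_j(s')](\bar z(1)),\qquad b_i=\bar\nu_i\beta_i .$$

By (5.5), $Q$ is not positive definite on any $(n+2)$-dimensional subspace of $\mathcal H$. Since $Q$ is continuous for the $L^1$ norm and $\mathcal H$ is dense in $L^1$,

$$Q\text{ is not positive definite on any }(n+2)\text{-dimensional subspace of }L^\infty. \tag{5.6}$$

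*Step 3: consequences of the index bound.* Fix two modes, labeled $1$ and $2$, and a rational $r>0$. Let $T=\{\bar\nu_1\ge r,\ \bar\nu_2\ge r\}$. It suffices to verify (iii) and (iv) for this pair at almost every point of $T$. In $Q$ we may take $b_1,b_2$ to be arbitrary bounded functions supported in $T$, and the other $b_i$ to be zero.

Let $t\in T\cap(t_0,1)$ be a density point of $T$, and put $\gamma=P(t)\cdot[X_1,X_2](\bar z(t))$. For $\psi\in C_c^\infty(0,1)$ and small $\ell>0$ choose

$$b_1(s)=1_T(s)\,\psi'\Big(\frac{s-t}\ell\Big),\qquad b_2(s)=\gamma\,1_T(s)\,\psi\Big(\frac{s-t}\ell\Big).$$

The kernels in $Q$ are continuous and equal $P(t)\cdot[X_i,X_j]$ at $(t,t)$. So, as $\ell\to0$,

$$\ell^{-2}Q\to\gamma^2\iint_{\sigma<\sigma'}\big(\psi'(\sigma)\psi(\sigma')-\psi(\sigma)\psi'(\sigma')\big)=2\gamma^2\int\psi^2 .$$

Letting $\psi$ range over an $(n+2)$-dimensional space, we see from (5.6) that $\gamma=0$. This proves (iii).

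Let $O$ be the relatively open set of times at which $A(s)\subset\{1,2\}$. By (ii), $\bar\nu_1+\bar\nu_2=1$ a.e. on $O$. Define the continuous functions

$$\gamma_i(s)=P(s)\cdot[X_i,[X_2,X_1]](\bar z(s)),\qquad i=1,2 .$$

The Lipschitz function $P\cdot[X_2,X_1](\bar z)$ vanishes a.e. on $T$, and hence so does its derivative. Thus

$$\bar\nu_1\gamma_1+\bar\nu_2\gamma_2=0\quad\text{a.e. on }T\cap O. \tag{5.7}$$

Suppose now that the density point $t$ lies in $O$ and satisfies (5.7). Near $t$ the field $G(s)=Y_1(s)-Y_2(s)$ obeys

$$G'(s)=(\Phi_s)_*[\bar\nu_1X_1+\bar\nu_2X_2,\,X_1-X_2]=(\Phi_s)_*[X_2,X_1],$$

which is continuous in $s$ with values in $C^1_{\rm loc}$. Consequently, as $s,s'\to t$,

$$P(1)\cdot[G(s),G(s')](\bar z(1))=(s'-s)\big(\gamma_1(t)-\gamma_2(t)+o(1)\big).$$

With $b_1=-b_2=1_T\,\psi'((s-t)/\ell)$ we get

$$\ell^{-3}Q\to(\gamma_1(t)-\gamma_2(t))\iint_{\sigma<\sigma'}(\sigma'-\sigma)\psi'(\sigma)\psi'(\sigma')=-(\gamma_1(t)-\gamma_2(t))\int\psi^2 .$$

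By (5.6), $\gamma_1(t)\ge\gamma_2(t)$. In view of (5.7), either both numbers vanish or

$$\gamma_1(t)>0>\gamma_2(t). \tag{5.8}$$

*Step 4: exclusion of (5.8).* Here the rate $o(N_k^{-2})$ is used. Suppose (5.8) holds. Choose $c>0$ and a compact interval $I\subset O$, centered at $t$, on which $\gamma_1\ge2c$ and $\gamma_2\le-2c$. Take $I$ so short that both of its outer thirds meet $T$ in sets of positive measure. By (5.4), for large $k$ we have $v_k\in\{1,2\}$ a.e. on $I$.

Put $\varphi_k=H^k_1-H^k_2$ and $w_i=1+\alpha_i^k$. Whichever of the two modes is in use, differentiation gives, on $I$,

$$\dot\varphi_k=w_1w_2\,P_k\cdot[X_2,X_1](z_k)+\dot w_1\,P_k\cdot X_1(z_k)-\dot w_2\,P_k\cdot X_2(z_k).$$

So $\dot\varphi_k$ is Lipschitz. Since $\alpha^k\to0$ in $C^2$, we have $\ddot\varphi_k(s)=\gamma_{v_k(s)}(s)+o(1)$ a.e. on $I$, uniformly. Thus there is a constant $L$ such that, for large $k$ and a.e. on $I$,

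$$c\le\ddot\varphi_k\le L\ \text{ where }v_k=1,\qquad-L\le\ddot\varphi_k\le-c\ \text{ where }v_k=2. \tag{5.9}$$

On any component of $\{s\in I\mid\varphi_k(s)>\tau_k\}$, (5.4) forces $v_k=1$ a.e., so $\varphi_k$ is convex there. Such a component must therefore extend to an endpoint of $I$. If it meets the middle third $I'$ of $I$, it contains an outer third, and $v_k=1$ a.e. on that third. This is possible for only finitely many $k$, because $v_k\to\bar\nu$ and $\bar\nu_2$ has positive integral over both outer thirds. The same argument applies to $\{\varphi_k<-\tau_k\}$. Hence, for large $k$,

$$|\varphi_k|\le\tau_k\quad\text{on }I'. \tag{5.10}$$

Divide $I'$ into $2N_k$ intervals of length $2\ell_k$, where $\ell_k=|I'|/(4N_k)$. The control $u_k$ is constant on at least $N_k$ of them. By (5.2), on one of these $v_k$ differs from that constant on a set of measure at most $\delta_k/N_k=o(\ell_k)$. Let $s$ be the midpoint of this interval. From (5.9) and (5.10),

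$$
\begin{aligned}4\tau_k&\ge|\varphi_k(s+\ell_k)-2\varphi_k(s)+\varphi_k(s-\ell_k)|\\&=\Big|\int_{-\ell_k}^{\ell_k}(\ell_k-|\sigma|)\,\ddot\varphi_k(s+\sigma)\,d\sigma\Big|\ \ge\ (c-o(1))\,\ell_k^2 .\end{aligned}
$$

But $\tau_k=\delta_kN_k^{-2}=o(\ell_k^2)$. This contradiction rules out (5.8) and proves (iv). $\square$

*Proof of Theorem 2.1.* The function $g$ is bounded on the relaxed reachable set. Suppose $W^{\epsilon,K}$ has a finite limit along a sequence. Then nearly optimal controls in (2.2) satisfy $d_C(x(1))\to0$, and a weak\* cluster point of them is feasible for $(R)$. This gives the lower bound in (a).

Now let $x$ be a feasible relaxed trajectory and fix $\delta>0$. Apply Proposition 5.2 with $M=\lceil\delta/\epsilon\rceil$, and let $e_M$ be the endpoint error. If $L_g$ is a Lipschitz constant of $g$, then

$$W^{\epsilon,K}\le g(x(1))+(L_g+K)e_M+m^2(\delta+\epsilon).$$

The middle term tends to zero if $K\epsilon^2\to0$. It also tends to zero if $K\epsilon^2$ is bounded and $x$ is a state trajectory. Let $\epsilon\to0$, then $\delta\to0$, and take the infimum over $x$. This proves the remaining assertions. $\square$

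*Proof of Theorem 2.2.* (a) The limits in $\kappa$ exist by monotonicity, and are at most $V$ by Theorem 2.1(b). Suppose the first of them, $V^*$, is less than $V$. For each integer $k\ge1$ there are then $\epsilon_k\le1$ and a piecewise constant $u_k$ with

$$g(x_k(1))+k\epsilon_k^{-2}d_C(x_k(1))+\epsilon_kN(u_k)\le V^*+1/k .$$

Put $N_k=N(u_k)+1$. The sequences $\epsilon_kN_k$ and $k\epsilon_k^{-2}d_C(x_k(1))$ are bounded, so $N_k^2d_C(x_k(1))\to0$.

Pass to a weak\* convergent subsequence. Its limit trajectory satisfies $g(\bar x(1))\le V^*<V$, and so is not a uniform limit of feasible state trajectories. Proposition 5.3 now contradicts (N).

(b) If $V=V_R$, then $W^{\epsilon,1/\epsilon^2}\to V_R$ by Theorem 2.1. Conversely, suppose $V>V_R$ but the lower limit equals $V_R$. There are then $\epsilon_k\to0$ and $u_k$ with

$$g(x_k(1))+\epsilon_k^{-2}d_C(x_k(1))+\epsilon_kN(u_k)\to V_R .$$

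Since $d_C(x_k(1))\to0$, compactness gives $\liminf g(x_k(1))\ge V_R$. The other two terms therefore tend to zero. Again $N_k^2d_C(x_k(1))\to0$, and any limit trajectory has cost $V_R<V$. This contradicts (N) as before. $\square$

*Proof of Theorem 4.1.* As in [6] and [9], we differentiate the multiplier relations until they confine the jet of $f$ to a set of large codimension. The results of those papers do not apply directly, since our relations hold only on a set of positive measure.

Let a strictly relaxed process have a flat multiplier $p$. We do not use the condition on $p(1)$. The arc $p$ never vanishes. After relabeling, there is a set of times of positive measure on which $S(t)=S$ and $A(t)=A$ are constant, $\{1,2\}\subset S$, and $f_1(t,x(t))\ne f_2(t,x(t))$.

Treat the components of $p$ and the derivatives $\partial^\omega f_i^l$ with respect to $(t,x)$ as independent variables. With $D_t$ and $D_x$ denoting total derivatives, put

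$$\mathcal D_i=D_t+f_i\cdot D_x-\big((D_xf_i)^Tp\big)\cdot\partial_p .$$

The time derivative, along the process, of a rational function $\chi$ of these variables is $\sum_i\nu_i\mathcal D_i\chi$.

Give $p$ weight zero. Give $\partial^\omega f_i^l$ weight $|\omega|$ if $i\in S$, and weight $|\omega|+1$ otherwise. A function has *order* $r$ if it involves only variables of weight at most $r$. For $r\geq 1$, its *symbol* is the following polynomial in indeterminates $\zeta\in\mathbb R^{1+n}$ and $a_1,\dots,a_m\in\mathbb R^n$:

$$\sigma_r\chi=\sum_{\text{weight }r}\frac{\partial\chi}{\partial(\partial^\omega f_i^l)}\,\zeta^\omega a_i^l .$$

Write $\ell_i=X_i\cdot\zeta$. For $i\in S$, the function $\mathcal D_i\chi$ has order $r+1$, and

$$\sigma_{r+1}(\mathcal D_i\chi)=\ell_i\,\sigma_r\chi. \tag{5.11}$$

A *system of order $r$* consists of an integer $q\ge1$, an open semialgebraic set $U$, a $q\times|S|$ matrix $\Lambda$, and functions $\chi_1,\dots,\chi_q$. The entries of $\Lambda$ and the $\chi_b$ are rational functions of order $r$, regular on $U$. We require the polynomials $\sigma_r\chi_b$ to be linearly independent over $\mathbb R$ at each point of $U$. The system is *satisfied* at a given time if the variables lie in $U$, all the $\chi_b$ vanish, and $(\nu_i)_{i\in S}$ lies in the row space of $\Lambda$.

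We first find a system which is satisfied on a set of positive measure. Take $q=|S|$, $\Lambda$ the identity, and $U=\{p\ne0,\ f_1\ne f_2\}$. On $U$ the forms $\ell_1,\ell_2$ are independent, and the $\eta_i=p\cdot a_i$ are nonzero forms in disjoint sets of indeterminates. For $i,j\in S$, the symbol of $p\cdot[X_i,X_j]$ is $\ell_i\eta_j-\ell_j\eta_i$. There are three cases.

(1) Suppose $|S|\ge3$, with $3\in S$. Take $r=1$, the functions $p\cdot[X_1,X_j]$ for $j\in S\setminus\{1\}$, and $p\cdot[X_2,X_3]$. They vanish by (iii). In a linear relation among their symbols, the coefficient of $\eta_3$ shows that the terms for $[X_1,X_3]$ and $[X_2,X_3]$ are absent. The coefficients of the other $\eta_j$ then eliminate the remaining terms.

(2) Suppose $S=\{1,2\}\ne A$, with $3\in A$. Take $r=1$ and the functions $p\cdot[X_1,X_2]$ and $p\cdot(f_3-f_1)$. They vanish by (ii) and (iii). Their symbols are $\ell_1\eta_2-\ell_2\eta_1$ and $\eta_3$.

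(3) Suppose $S=A=\{1,2\}$. Take $r=2$ and the two functions in (iv). Their symbols are $\ell_i(\ell_1\eta_2-\ell_2\eta_1)$ for $i=1,2$.

Next suppose a system of order $r$ is satisfied on a set of positive measure. We construct one of order $r+1$ which is satisfied on a subset of positive measure. Define the square matrix

$$M_{ab}=\sum_{i\in S}\Lambda_{ai}\mathcal D_i\chi_b .$$

Write $(\nu_i)_{i\in S}=\mu\Lambda$ with a row vector $\mu\ne0$. Differentiating $\chi_b=0$ gives $\mu M=0$ almost everywhere on the set. On a subset of positive measure, $M$ therefore has a fixed rank $d<q$ and a fixed invertible $d\times d$ submatrix. Permute rows and columns so that this is the block $M_{11}$, and put

$$L=\big(-M_{21}M_{11}^{-1}\ \ \ I\big),\qquad R=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ I\end{pmatrix},\qquad\Sigma=M_{22}-M_{21}M_{11}^{-1}M_{12}.$$

If $d=0$, read $L=R=I$ and $\Sigma=M$.

On the subset, $\Sigma=0$ and the rows of $L$ span the left kernel of $M$. So $(\nu_i)_{i\in S}$ lies in the row space of $\Lambda'=L\Lambda$. Since $\sum_i\nu_i=1$, some fixed row $\lambda$ of $\Lambda'$ satisfies $\sum_i\lambda_i\ne0$ on a further subset of positive measure. Let $\chi_1',\dots,\chi_{q-d}'$ be the corresponding row of $\Sigma$, and let

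$$U'=U\cap\Big\{\det M_{11}\ne0,\ \sum_i\lambda_i\ne0\Big\}.$$

The identity $\mathrm d\Sigma=L\,(\mathrm dM)\,R$ and (5.11) give

$$\sigma_{r+1}\chi_b'=\Big(\sum_i\lambda_i\ell_i\Big)\sum_aR_{ab}\,\sigma_r\chi_a .$$

The first factor is a nonzero linear form on $U'$, because its time coefficient is $\sum_i\lambda_i$. The matrix $R$ has full column rank. So the new symbols are independent, and $(U',\Lambda',\chi')$ is the required system.

Continue until $2n+2$ systems of consecutive orders are satisfied at a common time. Choose the first function from each. Each depends nontrivially on variables absent from its predecessors, so their differentials are independent on the last open set. Their common zero set there is a semialgebraic manifold of codimension $2n+2$ in the space of $p$ and the $(2n+3)$-jet of $f$. Its projection onto the jet space has codimension at least $n+2$.

Every step involved a choice from a finite list which does not depend on $f$. Let $\mathcal Z$ be the closure of the union of all the resulting projections. It is closed, semialgebraic, and of codimension at least $n+2$.

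Let $\mathcal G$ consist of those $f$ whose $(2n+3)$-jet avoids $\mathcal Z$ at every point of $\mathbb R^{1+n}$. This set is open in the Whitney topology. It is dense by Thom's transversality theorem [13, Chap. II], applied to a finite stratification of $\mathcal Z$. For $f\in\mathcal G$, no strictly relaxed process has a flat multiplier. $\square$

*Proof of Corollary 4.2.* Every point of $\overline{\mathcal R}$ is the endpoint of a relaxed trajectory, so both upper bounds follow from Proposition 5.2. Suppose $b\notin\mathcal R$ and $\inf_NN^2d_{\mathcal R_N}(b)=0$. Proposition 5.3, with $C=\{b\}$, then produces a strictly relaxed process with a flat multiplier. This contradicts Theorem 4.1. $\square$

## REFERENCES

[1] H. Abels and E. B. Vinberg, *On free two-step nilpotent Lie semigroups and inequalities between random variables*, J. Lie Theory, 29 (2019), pp. 79–87.

[2] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

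[3] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[4] N. Augier, M. Korda, and R. Rios-Zertuche, *Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control*, arXiv:2503.13780, 2025.

[5] K. Beauchard, A. Busnot Laurent, and F. Marbach, *Control theory and splitting methods*, arXiv:2407.02127, 2024.

[6] B. Bonnard and I. Kupka, *Generic properties of singular trajectories*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 14 (1997), pp. 167–186.

[7] M. Caponigro, R. Ghezzi, B. Piccoli, and E. Trélat, *Regularization of chattering phenomena via bounded variation controls*, IEEE Trans. Automat. Control, 63 (2018), pp. 2046–2060.

[8] I. Capuzzo Dolcetta and L. C. Evans, *Optimal switching for ordinary differential equations*, SIAM J. Control Optim., 22 (1984), pp. 143–161.

[9] Y. Chitour, F. Jean, and E. Trélat, *Singular trajectories of control-affine systems*, SIAM J. Control Optim., 47 (2008), pp. 1078–1095.

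[10] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[11] H. Frankowska, *Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations*, SIAM J. Control Optim., 31 (1993), pp. 257–272.

[12] G. Fusco and M. Motta, *Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints*, arXiv:2102.01467, 2021.

[13] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York, 1973.

[14] M. Motta, M. Palladino, and F. Rampazzo, *Minimizers that are not impulsive minimizers and higher order abnormality*, arXiv:2603.11302, 2026.

[15] M. Palladino and F. Rampazzo, *A geometrically based criterion to avoid infimum-gaps in optimal control*, arXiv:1909.05385, 2019.

[16] M. Palladino and R. B. Vinter, *Minimizers that are not also relaxed minimizers*, SIAM J. Control Optim., 52 (2014), pp. 2164–2179.

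[17] V. M. Veliov, *On the time-discretization of control systems*, SIAM J. Control Optim., 35 (1997), pp. 1470–1486.

[18] R. B. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim., 31 (1993), pp. 518–538.

[19] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[20] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[21] M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
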